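\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Container Relocation Problem on Uniformly Random Bays:\\ Tier Threshold and Sharp Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Container Relocation Problem (CRP) asks for the fewest relocations with which stacked containers can be retrieved in a prescribed order. Consider a uniformly random bay with $C$ columns, $h\ge2$ containers per column and $P\ge h+1$ tiers, where $h$ and $P$ are fixed and $C$ grows. A theorem of Borjian, Galle, Manshadi, Barnhart and Jaillet states that the expected optimum exceeds the expected number of blocking containers by at most a constant.

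We show that this gap is governed by a threshold $P^*(h)$, which we determine for every $h$. It equals $h+1$ for $h\le9$ and grows like $h^2/8$. If $P\ge P^*(h)$, the gap tends to zero and is asymptotic to $\binom h2\Gamma(1+1/h)\,C^{-1/h}$. In this range the heuristic of Caserta, Schwarze and Vo\ss{} has the same asymptotic gap, and it is exactly optimal with probability tending to one. If $P<P^*(h)$, the gap is linear in $C$, so the earlier theorem does not hold there. These results apply to both the restricted and the unrestricted CRP. Finally, for the restricted CRP with $P=h+1$, the limiting ratio of the two expectations is asymptotic to $\ln h$ as $h$ grows.
\end{abstract}

\section{Introduction}

In a container terminal, boxes wait for their trucks in columns of limited height, and a crane can reach only the top of each column. A container lying above one that leaves earlier is \emph{blocking}, and it has to be relocated to another column. The Container Relocation Problem (CRP) is to empty a bay in a given order with as few relocations as possible. In the \emph{restricted} CRP only the containers above the next one to leave may be relocated. In the \emph{unrestricted} CRP any top container may be relocated.

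The number $S_0$ of blocking containers is a lower bound on the restricted optimum $z_{opt}$. Borjian et al.\ \cite{BGMBJ} study its quality on a uniformly random bay with $C$ columns, $P$ tiers and $h\le P-1$ containers in each column. Their asymptotic theorem \cite[Theorem 3.3]{BGMBJ} states that
\begin{equation}\label{eq:old}
1\le \frac{\E[z_{opt}]}{\E[S_0]}\le 1+\frac KC ,
\end{equation}
where $K$ depends only on $h$ and $P$. They deduce the same bound for the unrestricted CRP. Their simulations suggest that it also holds for the heuristic H of Caserta et al.\ \cite{CSV}.

In this paper we find the true order of $\E[z_{opt}]-\E[S_0]$ for every fixed $h\ge2$ and $P\ge h+1$. We first compare the supply of slots in which a container can be stored without blocking with the demand for such slots (Proposition \ref{prop:lower}). We then compute the least number of tiers $P^*(h)$ for which the expected supply always suffices (Proposition \ref{prop:threshold}). For $P\ge P^*(h)$ we replace \eqref{eq:old} by
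\[
\frac{\E[z_{opt}]}{\E[S_0]}=1+\frac{\binom h2\Gamma(1+1/h)+o(1)}{h-\sum_{k=1}^h1/k}\;C^{-1-1/h}
\]
(Theorem \ref{thm:main} and Corollary \ref{cor:ratio}). This range contains every bay with $h\le 9$. In it, the formula also holds for the unrestricted optimum and for H, and all three values coincide with probability tending to one.

For $P<P^*(h)$ the ratio stays bounded away from $1$, so \eqref{eq:old} is false. The smallest such case is $h=10$, $P=11$. Remark \ref{rem:gap} identifies the step of the earlier proof that is responsible, and none of our proofs uses \eqref{eq:old}. The failure can be large: for $P=h+1$ the limit of the ratio is $(1+o(1))\ln h$ as $h\to\infty$ (Theorem \ref{thm:tight}).

\subsection{Literature Review}

Caserta et al.\ \cite{CSV} prove that the CRP is NP-hard and propose H. The bound $S_0$ is due to Kim and Hong \cite{KH}. Zhu et al.\ \cite{ZQLZ} strengthen it by counting containers that must be relocated while every column holds a container that leaves earlier. Containers of this kind produce our term of order $C^{-1/h}$. Lu et al.\ \cite{LZL} compare later lower bounds. Comparing the supply of slots with the demand for them is an idea used by Bortfeldt and Forster \cite{BF} for the pre-marshalling problem.

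The closest work is \cite{BGMBJ}, whose average-case analysis was later published as \cite{GBMBJ}. We refer to the statements and proofs of the arXiv version. We use its model without change, and we know of no later improvement of \eqref{eq:old} and no earlier proof for H in this model. Olsen and Gross \cite{OG14} give an asymptotically optimal algorithm in a different regime, where the height grows and the occupied fraction of the bay tends to zero. In \cite{OG20} they use patience sorting to analyze an online stacking rule whose objective is the number of stacks, with relocations forbidden.

Heuristic H is a best-fit rule. Our analysis of it follows a monotone level backwards in time. This is inspired by the staircase regions of up-right matching, which Karp et al.\ \cite{KLM} and Shor \cite{Shor} use in the study of bin packing. An additional difficulty here is that placing one container changes which containers all the other free slots of its column can accept.

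Section \ref{sec:model} describes the model and the bounds. Section \ref{sec:asym} gives the threshold and the main theorem. Section \ref{sec:tight} treats bays with a single spare tier, and Section \ref{sec:concl} lists open questions. The proofs are collected in the Appendix.

\section{The CRP on random bays}\label{sec:model}

\subsection{Description of the model}

Fix integers $h\ge2$ and $P\ge h+1$, and let $C\ge P$. The bay has $C$ columns of capacity $P$, each starting with $h$ containers. Tiers are numbered from the bottom. The containers carry independent labels, uniform on $(0,1)$, and they leave in increasing order of label. The retrieval order is thus a uniform permutation, as in \cite{BGMBJ}. We identify a container with its label.

The smallest container in the bay is the \emph{target}. A \emph{move} is a relocation or a retrieval, and its \emph{time} is the label of the current target. Since $C\ge P$, a container above the target always has a free slot available in another column. We write $z_{opt}$ and $z_{gen}$ for the optimal numbers of relocations in the restricted and unrestricted problems. The \emph{minimum} of a column is its smallest label, or $1$ if it is empty. A relocation of $x$ is \emph{good} if the minimum of the destination exceeds $x$, and \emph{bad} otherwise.

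We write $\chi$ for the indicator function, $y^+=\max(y,0)$, and
\[
\alpha_h=h-\sum_{k=1}^h\frac1k,\qquad \beta=\binom h2 .
\]
In estimates as $C\to\infty$, implied constants may depend on $h$ and $P$.

\subsection{The Bounds}

\paragraph{The counting lower bound.}
In the initial bay, call a container an \emph{anchor} if it is smaller than all containers beneath it. The other containers are the blocking ones, and $S_0$ is their number. Tier $k$ holds an anchor with probability $1/k$, so $\E[S_0]=\alpha_hC$. The \emph{release time} $\tau(x)$ of a blocking container $x$ is the smallest label initially beneath it. Every solution relocates $x$ at some time not later than $\tau(x)$. The following facts are immediate.

\begin{fact}\label{obs}
In a solution of the restricted CRP, anchors are never relocated, and a blocking container $x$ is first relocated at time $\tau(x)$. Just after an anchor in tier $k+1$ is retrieved, its column consists of its $k$ original bottom containers. A relocated container is relocated again if and only if its last relocation was bad. Hence the number of relocations is $S_0$ plus the number of bad relocations.
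\end{fact}

\paragraph{The Heuristic H (\cite{CSV}).}
To relocate the top container $x$ of the target's column, H examines the other columns that are not full. If some of them have minimum larger than $x$, it chooses among these one with the smallest minimum. Otherwise it chooses the one with the largest minimum. Let $z_H$ be its number of relocations. Then
\[
S_0\le z_{gen}\le z_{opt}\le z_H\le PhC .
\]

\section{A sharp asymptotic analysis of the CRP}\label{sec:asym}

A container larger than $s$ can make a good relocation only to a column whose minimum exceeds $s$. To measure the supply of such columns and the demand for them, we use three statistics of the initial bay. For an interval $I\subseteq(0,1]$ and $s\in[0,1]$:
\begin{itemize}
\item $N(s)$ is the number of columns with all labels larger than $s$;
\item $G(I,s)$ is the sum of $P-k$ over the anchors in $I$ that have only labels larger than $s$ beneath them, where $k$ is the number of those labels;
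\item $D(I,s)$ is the number of blocking containers $x>s$ with $\tau(x)\in I$.
\end{itemize}
Put
\[
A(u)=\sum_{k=0}^{h-1}(P-k)u^k,\qquad \varphi(t)=\sum_{k=1}^{h-1}\bigl(1-(1-t)^k\bigr).
\]
The derivative $\varphi'$ is nonincreasing on $[0,1]$, and $\varphi'(0)=\beta$. If $s\ge\sup I$ and $u=1-s$, independence of the labels gives
\begin{equation}\label{eq:means}
\E[N(s)]=Cu^h,\qquad \E[G(I,s)]=C|I|A(u),\qquad \E[D(I,s)]=Cu\int_I\varphi'(t)\,dt .
\end{equation}
For arbitrary $0\le s\le s'\le1$ it gives
\begin{equation}\label{eq:density}
\E[D(I,s)-D(I,s')]\le \beta C|I|(s'-s).
\end{equation}
So for $t\le1-u$, the expected surplus of slots above level $1-u$ up to time $t$, per column, is
\begin{equation}\label{eq:F}
F(t,u)=(P-h)u^h+tA(u)-u\varphi(t).
\end{equation}
We use \eqref{eq:F} to define $F$ on all of $[0,1]^2$. A negative surplus forces extra relocations.

\begin{proposition}\label{prop:lower}
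For every $C\ge P$ and all $0<t_0<t_1<\dots<t_n\le1$,
\[
\E[z_{opt}]\ge \alpha_hC-C\sum_{j=1}^nF(t_{j-1},1-t_j).
\]
For all $0<t<s\le1$ we also have $\E[z_{gen}]\ge\alpha_hC-C\,F(t,1-s)/P$.
\end{proposition}

\paragraph{Example 1}
Let $h=10$ and $P=11$. Then $A(1/2)=20$ and $\varphi(t)\ge45t-120t^2$, so
\[
F(1/50,1/2)\le 2^{-10}+0.4-0.426<-1/40 .
\]
Therefore $\E[z_{opt}]\ge\E[S_0]+C/40$ for all $C\ge11$, which contradicts \eqref{eq:old}.

\medskip
The sign of $F$ can be settled for all $h$ and $P$. Define
\begin{equation}\label{eq:Pstar}
P^*(h)=\begin{cases}
h+1,& 2\le h\le 9,\\
\lfloor h(h-1)/8\rfloor+1,& h\in\{10,15,16,17,24,25,32\},\\
\lfloor h(h-1)/8\rfloor+2,&\text{otherwise.}
\end{cases}
\end{equation}

\begin{proposition}\label{prop:threshold}
If $P\ge P^*(h)$, then $F(t,u)>0$ for all $t\in[0,1]$ and $u\in(0,1]$. If $h+1\le P<P^*(h)$, then $F(t,u)<0$ for some $t,u>0$ with $t+u<1$.
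\end{proposition}

To see where $h(h-1)/8$ comes from, take $u=1/2$ and $t$ small. Slots above the median label appear at rate about $2(P-1)$, while containers above the median are released at rate $\beta/2$. For the seven listed values of $h$, the initial stock $(P-h)u^h$ covers a small shortfall and saves one tier.

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $h\ge2$ and $P\ge h+1$, and let $z$ be any of $z_{gen}$, $z_{opt}$ and $z_H$.
\begin{enumerate}
\item[(a)] If $P\ge P^*(h)$, then as $C\to\infty$,
\[
\E[z]=\alpha_hC+\binom h2\,\Gamma\Bigl(1+\frac1h\Bigr)\,C^{-1/h}+O\bigl(C^{-2/h}\ln^9C\bigr).
\]
Moreover, $z_{gen}=z_{opt}=z_H\in\{S_0,S_0+1\}$ with probability $1-O(C^{-2/h}\ln^7C)$.
\item[(b)] If $P<P^*(h)$, there is $c=c(h,P)>0$ such that $\E[z]\ge(\alpha_h+c)C$ for all $C\ge P$.
\end{enumerate}
\end{theorem}

The intuition for (a) is as follows. On average about $\binom h2$ containers are relocated before the first column is emptied. Each of them exceeds every column minimum with probability about $\Gamma(1+1/h)C^{-1/h}$, and then it costs one extra relocation. The main work is to show that later relocations contribute a negligible amount. A late bad relocation by H certifies that demand has nearly exhausted supply above some nondecreasing level. The positivity of $F$, which concerns only constant levels, turns out to exclude this.

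Dividing by $\E[S_0]=\alpha_hC$ gives the comparison with \eqref{eq:old}.

\begin{corollary}\label{cor:ratio}
Let $h$, $P$ and $z$ be as in Theorem \ref{thm:main}. Then $\E[z]/\E[S_0]\to1$ if and only if $P\ge P^*(h)$, and in that case
\[
\frac{\E[z]}{\E[S_0]}=1+\frac{\binom h2\Gamma(1+1/h)+o(1)}{\alpha_h}\;C^{-1-1/h}.
\]
\end{corollary}

\begin{remark}\label{rem:gap}\normalfont
The proof of \eqref{eq:old} in \cite{BGMBJ} calls a column of a bay with $C+1$ columns special if all its labels are among the $C+1$ largest. It conditions on the existence of a special column, deletes one, and treats the remaining bay as uniform. That would be correct if a prescribed column were conditioned to be special. Conditioning on existence and then choosing a special column at random gives a different law: each configuration receives an extra weight inversely proportional to its number of special columns. The argument does not account for this bias, and Example 1 shows that its conclusion can fail.
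\end{remark}

\section{CRP with a single spare tier}\label{sec:tight}

Below the threshold, the counting bound misses a constant fraction of the relocations. The next theorem shows that, for tall columns with one spare tier, it misses almost all of them.

\begin{theorem}\label{thm:tight}
For fixed $h\ge2$ and $P\ge h+1$, the limit $\lambda(h,P)=\lim_{C\to\infty}\E[z_{opt}]/C$ exists and is at most $P\sum_{k=1}^h1/k$. As $h\to\infty$,
\[
\lambda(h,h+1)=h\ln h+O\bigl(h\sqrt{\ln h}\bigr),
\]
with an absolute implied constant. Hence for $P=h+1$ we have $\lim_{C\to\infty}\E[z_{opt}]/\E[S_0]=(1+o(1))\ln h$.
\end{theorem}

The lower bound applies Proposition \ref{prop:lower} to a geometric sequence of times. The upper bound comes from a rule that stores relocated containers with similar labels together.

\section{Conclusion}\label{sec:concl}

For uniformly random bays with fixed $h$ and $P$, the expected gap between the optimum and the counting bound either vanishes like $C^{-1/h}$ or grows like $C$, and formula \eqref{eq:Pstar} tells which. In the first case heuristic H solves almost every wide bay exactly.

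Several questions remain. Below the threshold we have not determined $\lambda(h,P)$ exactly, and we do not know whether H attains it or whether unrestricted moves lower it. It would also be interesting to let $h$ grow with $C$, and to find the threshold when the initial columns have unequal heights.

\newpage
\section*{Appendix}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:lower}}]
Fix $0<t<s\le1$. The \emph{footing} of an initial column is its longest bottom segment with all labels larger than $s$. Call the column \emph{open} if the footing is the whole column, or if the container just above the footing is at most $t$. Otherwise call it \emph{closed}. In a closed column, the container just above the footing is an anchor in $(t,s]$. Put
\[
\Delta=D((0,t],s)-(P-h)N(s)-G((0,t],s).
\]
By \eqref{eq:means}, $\E[\Delta]=-C\,F(t,1-s)$.

Let $\mathcal J$ consist of the containers counted by $D((0,t],s)$ and the containers in the footings of open columns. These two groups are disjoint, and all their labels exceed $s$. The open columns have exactly $(P-h)N(s)+G((0,t],s)$ slots above their footings. Hence
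\[
|\mathcal J|=\Delta+P\cdot\#\{\text{open columns}\}.
\]

Take any solution, restricted or not, and let $b$ be the number of initial columns that have an anchor which is relocated at some time. Consider the bay after all moves of time at most $t$. At least $\Delta-Pb$ containers of $\mathcal J$ then lie in closed columns whose anchors are never relocated. Each such container has already been relocated, because it either has release time at most $t$ or started in an open column. It therefore lies above the anchor in $(t,s]$ of its present column, and it must be relocated again at a time in $(t,s]$.

For a restricted solution $b=0$. Summing over the disjoint intervals $(t_{j-1},t_j]$ and taking expectations gives the first claim. An unrestricted solution makes at least $S_0+b+(\Delta-Pb)^+\ge S_0+\Delta/P$ relocations, which gives the second.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:threshold}}]
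Since $F$ increases with $P$, it suffices to treat $P=P^*(h)$ and, for $h\ge10$, $P=P^*(h)-1$. For $u\in(0,1]$ put
\[
a(u)=A(u)/u,\qquad d(u)=\beta-a(u),\qquad m(u)=(P-h)u^{h-1}.
\]
The function $a$ is convex, and
\[
F(t,u)/u=m(u)-\int_0^t\bigl(\varphi'(y)-a(u)\bigr)\,dy .
\]
Let $\gamma=h(h-1)(h-2)/3$. We have $\varphi''(0)=-\gamma$ and $0\le\varphi'''\le h\gamma$ on $[0,1]$, so
\[
\beta-\gamma t\le\varphi'(t)\le\beta-\gamma t+h\gamma t^2/2 .
\]
This yields three tests.
\begin{enumerate}
\item[(T1)] If $d(u)\le0$, then $F(\cdot,u)>0$ on $[0,1]$.
\item[(T2)] If $0<d(u)\le\bar d\le\gamma/(2h)$ and $d(u)^2<2(\gamma-h\bar d)\,m(u)$, then $F(\cdot,u)>0$ on $[0,1]$.
\item[(T3)] If $0<d_0\le\min(d(u),\gamma)$ and $d_0^2>2\gamma\, m(u)$, then $F(d_0/\gamma,u)<0$.
\end{enumerate}
Test (T1) holds because $\varphi'\le\beta$, and (T3) follows by integrating the lower bound on $\varphi'$. For (T2), let $\gamma'=\gamma-h\bar d\ge\gamma/2$ and $t_1=d(u)/\gamma'\le2\bar d/\gamma$. On $[0,t_1]$ we have $\varphi'(t)-a(u)\le d(u)-\gamma't$. Beyond $t_1$ we have $\varphi'(t)-a(u)\le0$ by monotonicity. So the integral is at most $d(u)^2/(2\gamma')<m(u)$.

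Write $u=(1+w)/2$ with $|w|<1$, and let $r=\beta-4(P-1)$. Summing the series for $a$ gives
\[
a(u)=\frac{P}{u(1-u)}-\frac1{(1-u)^2}-V(u),\qquad V(u)=u^h\Bigl(\frac{P-h}{u(1-u)}-\frac1{(1-u)^2}\Bigr).
\]
Equivalently,
\begin{equation}\label{eq:d}
d(u)=r+8w-4(P-3)w^2+R(w)+V(u),\qquad R(w)=\frac{4w^3(4-3w)}{(1-w)^2}-\frac{4Pw^4}{1-w^2}.
\end{equation}

\emph{The case $P=P^*(h)$ with $h\le8$.} On $(0,1/2]$ we have $a'(u)\le-P/u^2+P/(1-u)^2\le0$. On $[1/2,1]$, using $u^{k-1}\ge 2^{2-k}u$ for $k\ge2$,
\[
a(u)\ge\frac{h+1}u+h+2(h-2)u\ge h+\sqrt{8(h+1)(h-2)} .
\]
The last expression exceeds $\beta$ for $2\le h\le8$, so (T1) applies to every $u$.

\emph{The case $P=P^*(h)$ with $h\ge9$.} Keeping only the terms $k\le6$ of $a$ gives
\[
a'(3/5)\ge(4.792-25/9)P-18.128>0,
\]
since $P\ge10$. So $F(t,u)/u$ increases with $u$ on $[3/5,1]$, and we may assume $u\le3/5$, that is, $w\le1/5$. In this range $R(w)\le4.25w^2$ and $V(u)\le m(u)/(1-u)$. Let $q=4P-16.25$. For any $\xi\ge2.5(P-h)(0.6)^{h-1}$, equation \eqref{eq:d} gives
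\begin{equation}\label{eq:dupper}
d(u)\le r+\xi+8w-qw^2\le r+\xi+16/q .
\end{equation}

Suppose $h$ falls under the last line of \eqref{eq:Pstar}. Then $h\ge11$, $P\ge15$, $r\le-1$ and $P-h\le h^2/8$. Since $h^2(0.6)^{h-1}$ decreases for $h\ge11$, we may take $\xi=0.23$. Also $16/q<0.37$. Hence $d(u)<0$ and (T1) applies.

The eight remaining values of $h$ are listed in Table \ref{tab:cert}. With $\nu=(h-1)/2$, each row has an admissible $\xi$ and satisfies
\[
r+\xi+\frac{16}q\le\bar d\le\frac{\gamma}{2h},\qquad \kappa^2\le(\gamma-h\bar d)(P-h)2^{2-h},\qquad r+\xi<\kappa\le\frac8\nu,
\]
as well as
\begin{equation}\label{eq:disc}
(8-\kappa\nu)^2<4\Bigl(q+\frac{\kappa\nu(\nu-1)}2\Bigr)(\kappa-r-\xi).
\end{equation}

\begin{table}[ht]
\centering
\begin{tabular}{rrrrlllrr}
\toprule
$h$&$P$&$r$&$\gamma$&$\xi$&$\bar d$&$\kappa$&left side at most&right side at least\\
\midrule
9&10&0&168&0.05&1&1&16&113\\
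10&12&1&240&0.06&2&1.3&4.7&40\\
15&27&1&910&0.03&2&1.1&0.1&32\\
16&31&0&1120&0.02&1&1&0.3&517\\
17&35&0&1360&0.02&1&0.8&2.6&455\\
24&70&0&4048&0.001&1&0.2&33&219\\
25&76&0&4600&0.001&1&0.16&37&189\\
32&125&0&9920&0.00004&0.04&0.0293&56.94&57.00\\
\bottomrule
\end{tabular}
\caption{Parameters for test (T2). The last two columns bound the two sides of \eqref{eq:disc}.}
\label{tab:cert}
\end{table}

We claim that $r+\xi+8w-qw^2<\kappa(1+w)^\nu$. For $w\le0$ this follows from $\kappa(1+w)^\nu\ge\kappa+\kappa\nu w\ge\kappa+8w$. For $w>0$ use $(1+w)^\nu\ge1+\nu w+\nu(\nu-1)w^2/2$; the resulting quadratic inequality holds because its discriminant is negative by \eqref{eq:disc}. So whenever $d(u)>0$, inequality \eqref{eq:dupper} gives $d(u)\le\bar d$ and
\[
d(u)^2<\kappa^2(1+w)^{h-1}\le2(\gamma-h\bar d)\,m(u).
\]
Thus (T1) or (T2) applies.

\emph{The case $P=P^*(h)-1$ with $h\ge10$.} By \eqref{eq:d}, $d(1/2)\ge r$. Put $\mu=2\gamma\, m(1/2)=\gamma(P-h)2^{2-h}$. For $h\le17$ the values are:
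\[
\begin{array}{c|cccccccc}
h&10&11&12&13&14&15&16&17\\ \hline
P&11&14&17&20&23&26&30&34\\
r&5&3&2&2&3&5&4&4\\
\mu\text{ at most}&1&2&2.2&2&1.6&1.3&1&0.8
\end{array}
\]
So (T3) applies with $u=1/2$ and $d_0=2$.

For $h\ge18$ we have $P\le\beta/4+1$, hence $r\ge0$ and
\[
\mu\le\bar\mu(h)=\frac{h(h-1)^2(h-2)(h-8)}{6\cdot2^h}.
\]
Here $\bar\mu(18)<0.53$, and $\bar\mu(h+1)/\bar\mu(h)<0.7$ for all $h\ge18$. If $r\ge1$, then (T3) applies with $u=1/2$ and $d_0=1$.

If $r=0$, then $P=\beta/4+1$, so $8$ divides $h(h-1)$ and $h\notin\{24,25,32\}$. Thus $h\ge33$. Take $w=1/P$. Then $R(w)\ge0$ and $V(u)\ge0$, so $d(u)\ge4/P$. Also $2\gamma\, m(u)=\mu(1+1/P)^{h-1}\le e^{8/h}\mu<1.28\mu$. The product $\bar\mu(h)(\beta/4+1)^2$ is less than $9$ at $h=33$. From there on, each step multiplies it by less than $0.7\,(34/32)^2<1$. Therefore $2\gamma\, m(u)<16/P^2$, and (T3) applies with $d_0=4/P$.

In every application of (T3) we had $t=d_0/\gamma<0.01$ and $u<0.51$, so $t+u<1$.
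\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Part (b) follows from Propositions \ref{prop:lower} and \ref{prop:threshold}, with $s=1-u$, because $z\ge z_{gen}$.

For part (a), let $\theta=(\ln^2C)/C$. Let $M$ be the largest initial column minimum, and let $T_1$ be the smallest label in the bottom tier. We use three lemmas, which are proved below.

\begin{lemma}\label{lem:det}
Let $0<t<s<1$. Suppose that $N(s)\ge Pn+2$, where $n$ is the number of labels at most $t$. Then up to time $t$, heuristic H relocates no container twice, and every relocation of a container $x\le s$ is good and goes to a column with minimum smaller than $M$.
\end{lemma}

\begin{lemma}\label{lem:middle}
There is $\delta=\delta(h,P)\in(0,1)$ such that, with probability $1-O(C^{-3})$, H makes no bad relocation at a time in $(\theta,\delta]$.
\end{lemma}

\begin{lemma}\label{lem:late}
Let $P\ge P^*(h)$ and fix $\delta\in(0,1)$. With probability $1-e^{-\Omega(C)}$ the following holds: if H makes at most $\sqrt C$ bad relocations up to time $\delta$, then it makes none afterwards.
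\end{lemma}

Let $\mathcal E$ be the event that at most $2h\ln^2C$ labels are at most $\theta$ and that H makes no bad relocation after time $\theta$. Each retrieval requires fewer than $P$ relocations. So Chernoff's bound and Lemmas \ref{lem:middle} and \ref{lem:late} give $\PP(\mathcal E)=1-O(C^{-3})$, and on $\mathcal E$ we have $z_H-S_0=O(\ln^2C)$.

Call a column \emph{early} if it initially contains a label at most $\theta$. Let $\mathcal G$ be the event that
\begin{enumerate}
\item[(i)] at most $2h\ln^2C$ labels are at most $\theta$,
\item[(ii)] $T_1\le\theta$, and
\item[(iii)] no column contains two labels at most $\theta$.
\end{enumerate}
Conditions (i) and (ii) fail with probability $e^{-\Omega(\ln^2C)}$. Condition (iii) fails with probability $O(C\theta^2)=O(C^{-1}\ln^4C)$. Let $\mathcal F$ be the $\sigma$-field generated by the positions and values of the labels at most $\theta$. Then $\mathcal G\in\mathcal F$, and given $\mathcal F$ the other labels are independent and uniform on $(\theta,1)$.

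Put $\varepsilon=(C^{-1}\ln^3C)^{1/h}$. Let $\mathcal G'$ be the part of $\mathcal G\cap\mathcal E$ on which $N(1-\varepsilon)\ge\frac12\ln^3C$ and the early columns together contain at most one label larger than $1-\varepsilon$. By Chernoff's bound, and a union bound over pairs of labels given $\mathcal F$,
\begin{equation}\label{eq:Gprime}
1-\PP(\mathcal G')=O(\varepsilon^2\ln^4C)+O(C^{-1}\ln^4C)=O(C^{-2/h}\ln^7C).
\end{equation}

Let $Z$ be the number of blocking containers $x$ with $\tau(x)\le T_1$ and $x>M$. We claim that for large $C$,
\begin{equation}\label{eq:Z}
z_H-S_0\le Z\le z_{gen}-S_0\quad\text{and}\quad Z\le1\qquad\text{on }\mathcal G'.
\end{equation}
On $\mathcal G'$ we have $M>1-\varepsilon$, and a container counted by $Z$ starts in an early column. Hence $Z\le1$.

For the first inequality, apply Lemma \ref{lem:det} with $t=\theta$ and $s=1-\varepsilon$. Every relocation up to time $\theta$ is the first relocation of a container from an early column. The only one that can be bad is that of the single container $x>1-\varepsilon$, if there is one. All the others go to columns with minimum smaller than $M$. So if $\tau(x)>T_1$, the column emptied at time $T_1$ is still empty when $x$ is relocated. If $x<M$, the column with minimum $M$ is still unchanged at that moment. In both cases the relocation of $x$ is good. Thus $z_H-S_0\le Z$.

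For the second inequality, suppose that $Z$ counts $x$ and that some unrestricted solution has only $S_0$ relocations. This solution never relocates an anchor, and all its relocations are good. It relocates $x$ before $T_1$ is retrieved. At that moment every column that is not early still contains its initial minimum, which is an anchor and is at most $M<x$. Every early column still contains its bottom container, which is at most $1-\varepsilon<x$. So the relocation of $x$ is bad, a contradiction. This proves \eqref{eq:Z}, and with \eqref{eq:Gprime} it proves the second assertion of (a).

We have $Z=O(\ln^2C)$ on $\mathcal G$, $z-S_0=O(\ln^2C)$ on $\mathcal E$, and $z\le PhC$ always. Hence
\begin{equation}\label{eq:reduce}
\E[z-S_0]=\E[Z\chi(\mathcal G)]+O(C^{-2/h}\ln^9C).
\end{equation}
Let $W$ be the sum, over all labels at most $T_1$, of the number of containers initially above that label. A given label outside the bottom tier is smaller than $T_1$ with probability $1/(C+1)$, so
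\[
\E[W]=h-1+\frac C{C+1}\sum_{k=2}^h(h-k)=\beta+O(1/C).
\]
Since $W=O(\ln^2C)$ under (i) and (ii), and $W\le h^2C$ always, we get $\E[W\chi(\mathcal G)]=\beta+O(C^{-1}\ln^6C)$.

On $\mathcal G$, exactly $W$ blocking containers have release time at most $T_1$. Their positions are determined by $\mathcal F$, and their labels exceed $\theta$. Also, $M$ is the largest minimum among the $C'=C-O(\ln^2C)$ columns that are not early. Given $\mathcal F$, each of these $W$ containers therefore exceeds $M$ with probability
\[
\int_0^1(1-v^h)^{C'}dv=\frac{\Gamma(1+1/h)\,\Gamma(C'+1)}{\Gamma(C'+1+1/h)}
=\Gamma\Bigl(1+\frac1h\Bigr)C^{-1/h}\Bigl(1+O\Bigl(\frac{\ln^2C}{C}\Bigr)\Bigr).
\]
Multiplying by $W\chi(\mathcal G)$, taking expectations and substituting in \eqref{eq:reduce} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:det}}]
The moves made for one target change at most $P$ columns. So at least two of the columns counted by $N(s)$ stay unchanged up to time $t$. They are not full, their minima exceed $s$, and the smaller of the two minima is below $M$. By the rule of H, a container $x\le s$ therefore makes a good relocation to a column with minimum below $M$, and it is never relocated again. A container $x>s$ goes to a column with minimum larger than $s$, whether its relocation is good or bad. Nothing beneath it is retrieved up to time $t$, so it is not relocated again by then.
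\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:middle}}]
Let $\eta=1/(4\beta)$ and $\delta=\eta^h/(8hP)$. With probability $1-e^{-\Omega(C)}$, at most $2h\delta C=\eta^hC/(4P)$ labels are at most $\delta$, and $N(1-\eta)\ge\eta^hC/2$. Then Lemma \ref{lem:det} applies with $t=\delta$ and $s=1-\eta$. So up to time $\delta$, an empty column can be used only by the first relocation of a container larger than $1-\eta$.

Consider each $j\ge0$ with $t_j=2^j\theta<\delta$. Let $X_j$ be the number of bottom labels at most $t_j$, and let $Y_j=D((0,2t_j],1-\eta)$. Then $\E[X_j]=Ct_j$, and $\E[Y_j]\le Ct_j/2$ by \eqref{eq:density}. Each is a sum of $C$ independent variables with values in $[0,h]$. By Chernoff's bound, $X_j>\frac34Ct_j>Y_j$ with probability $1-e^{-\Omega(Ct_j)}$. Since $Ct_j=2^j\ln^2C$, these inequalities hold for all $j$ together with probability $1-O(C^{-3})$.

By time $t_j$, at least $X_j$ different columns have been emptied. By time $\min(2t_j,\delta)$, at most $Y_j$ of them have been used again. So an empty column is available at every relocation in between, and all these relocations are good. The intervals $(t_j,2t_j]$ cover $(\theta,\delta]$.
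\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:late}}]
Let $L\ge2/\delta$ be a constant integer, chosen below, and let $I_i=((i-1)/L,i/L]$ for $1\le i\le L$. Each of $N(s)$, $G(I_i,s)$ and $D(I_i,s)$ is a sum of $C$ independent bounded terms. Each is monotone in $s$, and its mean is $C$ times a continuous function of $s$. Hoeffding's inequality at finitely many values of $s$ therefore shows that, with probability $1-e^{-\Omega(C)}$, all of them are within $C/L^2$ of their means for all $i$ and all $s\in[0,1]$. We work on this event.

Suppose that H makes at most $\sqrt C$ bad relocations up to time $\delta$, and that its first bad relocation after $\delta$ moves container $x$ at time $T$. Let $e_1,\dots,e_J$ be all the earlier moves, and let $e_{J+1}$ be this relocation. We derive a contradiction for large $C$.

\emph{Step 1: a nondecreasing level.}
Define $s_J,s_{J-1},\dots,s_0$ backwards, starting from $s_J=x$. Call $e_j$ a \emph{jump} if it relocates a container $y\le s_j$ to a column with minimum larger than $s_j$. In that case put $s_{j-1}=y$. Otherwise put $s_{j-1}=s_j$. Then $s_0\le\dots\le s_J<1$. Each $s_j$ is a container that is relocated by $e_{j+1}$ or by a later move, so
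\begin{equation}\label{eq:above}
s_j>\text{the time of }e_{j+1}.
\end{equation}

Let $Q_j$ be the number of free slots, after $j$ moves, in the columns with minimum larger than $s_j$. Since H finds no good relocation for $x$, we have $Q_J=0$. By \eqref{eq:above}, the column holding the target of $e_j$ has minimum below $s_{j-1}$ until that target leaves, so it is not counted until then. There are three cases.
\begin{itemize}
\item If $e_j$ is a retrieval, then $Q_j\ge Q_{j-1}$. If it retrieves an anchor with $k$ containers beneath it, all larger than $s_j$, then $Q_j=Q_{j-1}+P-k$ by Observation \ref{obs}.
\item If $e_j$ relocates $y$ and is not a jump, then $Q_j\ge Q_{j-1}-\chi(y>s_j)$. Indeed, if the destination was counted, then $y>s_j$, so it remains counted and loses one slot.
\item If $e_j$ is a jump, then $Q_j\ge Q_{j-1}-P$. Indeed, before the move every column with minimum in $(s_{j-1},s_j]$ is full, since otherwise H would have preferred it. So raising the level from $s_{j-1}$ to $s_j$ loses no free slot, and the move itself affects only the count of the destination.
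\end{itemize}

\emph{Step 2: summing the changes.}
Choose $n$ with $T\in I_{n+1}$, so that $n/L\ge\delta/2$. For $0\le i\le n$ let $\ell_i=s_j$, where $j$ is the number of moves of time at most $i/L$. By \eqref{eq:above}, $\ell_i>i/L$. Put $u_i=1-\ell_i$, so that $u_0\ge u_1\ge\dots\ge u_n>0$.

Let $1\le i\le n$. A move $e_j$ with time in $I_i$ satisfies $\ell_{i-1}\le s_{j-1}\le s_j\le\ell_i$. The retrievals in $I_i$ therefore add at least $G(I_i,\ell_i)$ to $Q$. The first relocation of a container $y$ during $I_i$ subtracts nothing if $y<\ell_{i-1}$, at most $1$ if $y>\ell_i$, and at most $P$ if $\ell_{i-1}\le y\le\ell_i$. There are $D(I_i,\ell_i)$ relocations of the second kind. By \eqref{eq:density}, the number of the third kind, summed over $i$, is at most
\[
\sum_{i=1}^n\Bigl(1+\frac{\beta C(\ell_i-\ell_{i-1})}L+\frac{2C}{L^2}\Bigr)\le L+\frac{(\beta+2)C}L .
\]
Two groups of relocations remain, and each of their members subtracts at most $P$. The first relocations during $I_{n+1}$ number at most $D(I_{n+1},0)\le(\beta+1)C/L$. The repeated relocations among $e_1,\dots,e_J$ number at most $\sqrt C$, because each follows a distinct bad relocation.

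Since $Q_0=(P-h)N(\ell_0)$, formulas \eqref{eq:means} now give
\begin{equation}\label{eq:Q}
0=Q_J\ge C\,\Phi-\frac{c_1C}L-P(L+\sqrt C),
\end{equation}
where $c_1$ depends only on $h$ and $P$, and
\[
\Phi=(P-h)u_0^h+\sum_{i=1}^n\int_{I_i}\bigl(A(u_i)-u_i\varphi'(t)\bigr)\,dt .
\]

\emph{Step 3: reduction to a constant level.}
If $u_i\le1/\beta$, the $i$-th integrand is at least $P-1\ge1$. So if $u_0\le1/\beta$, then $\Phi\ge n/L\ge\delta/2$.

Otherwise let $v$ minimize $a(u)=A(u)/u$ on $[1/\beta,u_0]$. Every integrand is then at least $-u_0(\varphi'(t)-a(v))^+$. Since $\varphi'$ is nonincreasing, there is $t^*\in[0,1]$ with
\[
\int_0^1(\varphi'(t)-a(v))^+dt=\varphi(t^*)-t^*a(v).
\]
Using $u_0\ge v$ we obtain
\[
\Phi\ge u_0\bigl((P-h)v^{h-1}+t^*a(v)-\varphi(t^*)\bigr)=\frac{u_0}vF(t^*,v).
\]
By Proposition \ref{prop:threshold}, $F$ has a positive minimum on the compact set $[0,1]\times[1/\beta,1]$.

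In both cases $\Phi\ge c_2$, where $c_2>0$ depends only on $h$, $P$ and $\delta$. Choose $L\ge2c_1/c_2$. Then the right side of \eqref{eq:Q} is positive for large $C$, which is the desired contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:tight}}]
A bay with $C_1+C_2$ columns, where $C_1,C_2\ge P$, can be emptied by solving its two parts separately and interleaving the moves. So $\E[z_{opt}]$ is subadditive in $C$, and $\lambda(h,P)$ exists by Fekete's lemma.

\emph{Upper bound.}
Fix $0<\varepsilon<1/(3P)$ and an integer $L\ge4h/\varepsilon$. Divide $(0,1]$ into $L$ equal intervals, called \emph{bands}. The \emph{current} band is that of the target. Call a column \emph{reserved} if its initial bottom label is at most $\varepsilon$. With probability $1-e^{-\Omega(C)}$, there are between $\varepsilon C/2$ and $2\varepsilon C$ reserved columns, every band has fewer than $\varepsilon C/2$ labels, and at most $2h\varepsilon C$ labels are at most $\varepsilon$. The complementary event contributes $o(1)$ to $\E[z_{opt}]$, so assume these bounds.

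The \emph{load} of a column is the set of previously relocated containers that it holds. It is a top segment of the column. Call a relocation \emph{short} if the container moved is in the current band, and \emph{long} otherwise. Choose destinations, always other than the target's column, as follows.
\begin{itemize}
\item A long relocation goes to an unreserved column that is not full and has a nonempty load in the band of the container moved. If there is none, it goes to an unreserved column with empty load.
\item A short relocation up to time $\varepsilon$ goes to an unreserved column with empty load.
\item A short relocation after time $\varepsilon$ goes to an empty reserved column.
\end{itemize}
Every load then lies within one band.

We check that the destinations exist. A load in a band later than the current one loses containers only when the target lies beneath it, and then it is removed entirely. So, apart from the target's column, each later band has at most one loaded column that is not full. At most $hC/P\le C-C/P$ columns are full, at most $2\varepsilon C$ are reserved, and fewer than $\varepsilon C/2$ have a load in the current band. For large $C$ this leaves an unreserved column with empty load. By time $\varepsilon$ every reserved column has been emptied. Afterwards reserved columns hold only containers of the current band, so one of them is always empty.

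There are at most $2hP\varepsilon C$ relocations up to time $\varepsilon$. There are at most $hC$ later short relocations, because a container placed in an empty column is never relocated again. In a long relocation the target is not in the load of its column, since otherwise all containers above it would be in its band. So the target has never been relocated, and it is an anchor. Tier $k$ holds an anchor with probability $1/k$, and retrieving it causes at most $P-k$ relocations. Therefore
\[
\lambda(h,P)\le2hP\varepsilon+h+\sum_{k=1}^h\frac{P-k}k=2hP\varepsilon+P\sum_{k=1}^h\frac1k .
\]
Let $\varepsilon\to0$. For $P=h+1$ the resulting bound is $h\ln h+O(h)$.

\emph{Lower bound.}
Let $P=h+1$, $\rho=\exp(1/\sqrt{\ln h})$, $n=\lfloor(\ln h)^{3/2}\rfloor$, and $t_j=\rho^j/h$ for $0\le j\le n$. Then $t_n\le1$. From $\varphi(t)\ge h-1/t$ and $A(1-s)\le P/s$ we get
\[
-F(t_{j-1},1-t_j)\ge h\Bigl(1-\frac1\rho\Bigr)-ht_j-\frac1{t_{j-1}}-2 .
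\]
Each of the geometric sums $\sum_jht_j$ and $\sum_j1/t_{j-1}$ is at most $h\rho/(\rho-1)$. By Proposition \ref{prop:lower},
\[
\lambda(h,h+1)\ge nh\Bigl(1-\frac1\rho\Bigr)-\frac{2h\rho}{\rho-1}-2n=h\ln h-O\bigl(h\sqrt{\ln h}\bigr).
\]
The statement about the ratio follows because $\alpha_h/h\to1$.
\end{proof}

\end{document}
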